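# A Short Convergence Proof for Dual Policy Iteration

Claude

*Autonomous unpublished manuscript*

**Abstract**—Dual policy iteration, due to Li, Hu, Wang, Yang and Li, solves a constrained zero-sum Markov game by updating a safety policy and a task policy together. We give a short, self-contained proof of its convergence theorem from two elementary facts. The first is a triangle inequality for a one-sided distance, which yields monotone improvement and geometric convergence for both policies. The second expresses the safety value as an infimum of weighted averages along paths, which yields invariance of the safe region and optimality outside it. No theory of Markov games is needed, and the only theorem quoted is Banach's fixed-point theorem. The argument allows arbitrary tie-breaking and replaces the assumption that the safety discount factor is close to one by an explicit threshold.

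## I. Introduction

Reinforcement learning (RL) for physical systems has to respect state constraints and withstand disturbances. Li et al. [1] treat both requirements in a constrained zero-sum Markov game. The objective is reward at states where safety can be guaranteed, and least constraint violation elsewhere. Their main result [1, Theorem 4] is that dual policy iteration converges to a solution. This paper gives a simpler proof.

On the safety side, Fisac et al. introduce the discounted operator on which the algorithm is built [2]. Li et al. apply policy iteration to it under disturbances [3]. Yang et al. prove geometric convergence of a related scheme without disturbances, after establishing optimality conditions for two Bellman operators [4]. Li and Azizan extend dual policy iteration to several agents [5]. Theiler and Kantaros give a stopping formula for the discounted safety value of an autonomous system, and show that no fixed discount factor makes it sound on all systems [6].

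On the performance side, policy iteration for games goes back to Hoffman and Karp [7]. Bertsekas [8] and Grand-Clément [9] present it for general families of monotone contractions. That route constructs the fixed point of a Bellman operator and identifies it with the optimal value. It then proves policy improvement by iterating an operator to its limit, and compares the iterates with value iteration. For Markov decision processes, Scherrer derives the convergence rate by splitting the error into three terms, given an optimal policy and a separate improvement lemma [10, Section 5].

However, these results do not by themselves give the theorem of [1], and we know of no proof other than the original. That proof follows three propositions and three preliminary theorems. It also builds induced games and invokes the convergence theory of policy iteration for them. The contributions of this paper are as follows.

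- We replace the policy iteration theory by one inequality with a one-line proof (Proposition 1). It is a nonlinear form of the splitting in [10], written in a one-sided distance familiar from nonlinear Perron–Frobenius theory [11], [12]. Since the competing policy is arbitrary, the same inequality proves both improvement and optimality. No optimal policy has to be constructed first.
- We replace the analysis of safety values by one path formula (Proposition 2), the controlled analogue of [6, Proposition 2]. It shows that the undiscounted value is the discounted value rounded down, in the spirit of Blackwell optimality [13]. Undiscounted Bellman equations and a reduction to deterministic policies become unnecessary.
- We deduce the theorem in four short steps. These also cover two points left implicit in [1]: invariance when the safety values are discounted, and trajectories that enter the invariant set from outside, after which the two policies differ.

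## II. Background

The state space $\mathcal X$, the control space $\mathcal U$ and the disturbance space $\mathcal A$ are finite and nonempty. For a triple $z=(x,u,a)$, the next state is $x'=f(z)$ and the reward is $r(z)$. The constraint is $h(x)\ge0$, and $\gamma,\gamma_h\in(0,1)$ are discount factors. A policy $\pi$ assigns to each state a distribution $\pi(\cdot\mid x)$ on $\mathcal U$, with support $\operatorname{supp}\pi(x)$. Inequalities between functions are pointwise.

### A. Safe RL

The safety operator of a policy $\pi$ is
$$
[T_h^\pi Q](z)=(1-\gamma_h)h(x)+\gamma_h\min\Big\{h(x),\ \min_{u'\in\operatorname{supp}\pi(x')}\ \min_{a'}Q(x',u',a')\Big\}.\tag{1}
$$
The safety Bellman operator $T_h$ has $\max_{u'\in\mathcal U}$ in place of the minimum over $u'$. The policy in (1) is evaluated at $x'$; the argument $x$ printed in [1] is a misprint.

### B. Robust RL

The adversary acts either simultaneously with the controller or after seeing the control. Accordingly, let $M^\pi$ be one of
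$$
[M^\pi Q](x)=\min_a\sum_u\pi(u\mid x)\,Q(x,u,a),\tag{2a}
$$
$$
[M^\pi Q](x)=\sum_u\pi(u\mid x)\min_a Q(x,u,a).\tag{2b}
$$
The performance operator of $\pi$ is
$$
[T^\pi Q](z)=r(z)+\gamma\,[M^\pi Q](x').\tag{3}
$$

In [1], the game and the improvement step follow (2a), while the evaluation operator and the objective are printed with (2b). The theorem requires one convention throughout (Example 1). Fix either one; the proof is the same for both.

## III. Convergence Analysis for Constrained Zero-sum Markov Games

We first prove the two propositions, then state the problem and the algorithm, and finally prove convergence.

### A. Comparison of Fixed Points

**Definition 1 (one-sided contraction).** For real functions $P,Q$ on a finite set, let $\delta(P,Q)$ be the least $c\ge0$ such that $P\le Q+c$. Given $\beta\in(0,1)$, an operator $F$ is a *one-sided $\beta$-contraction* if
$$
\delta(FP,FQ)\le\beta\,\delta(P,Q)\quad\text{for all }P,Q.
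$$

The function $\delta$ satisfies the triangle inequality, and $\delta(P,Q)=0$ means $P\le Q$. Since $\|P-Q\|_\infty=\max\{\delta(P,Q),\delta(Q,P)\}$, Banach's theorem gives each one-sided contraction $F$ a unique fixed point $Q_F$.

An inequality $P\le Q+c$ with $c\ge0$ is preserved by maxima, minima and averages, and by taking the minimum with $h(x)$. Hence $T_h^\pi$, $T_h$ and $T^\pi$ are one-sided contractions with factors $\gamma_h$, $\gamma_h$ and $\gamma$. We denote their fixed points by $Q_h^\pi$, $Q_h^*$ and $Q^\pi$.

**Proposition 1 (comparison).** *Let $\mathcal F$ be a family of one-sided $\beta$-contractions.*

1. *If $F,G\in\mathcal F$ and $FP\le GP$, then*
$$
\delta(Q_F,Q_G)\le\beta\,\delta(Q_F,P)+\beta\,\delta(P,Q_G).\tag{4}
$$
2. *Let $F_0,F_1,\ldots\in\mathcal F$ have fixed points $Q_0,Q_1,\ldots$, and suppose that $FQ_k\le F_{k+1}Q_k$ for all $F\in\mathcal F$ and all $k$. Then $Q_k\le Q_{k+1}$, and*
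$$
\delta(Q_F,Q_k)\le\beta^k\,\delta(Q_F,Q_0)\quad\text{for all }F\in\mathcal F.
$$

*Proof.* By the triangle inequality,
$$
\delta(Q_F,Q_G)\le\delta(FQ_F,FP)+\delta(FP,GP)+\delta(GP,GQ_G).
$$
The middle term vanishes, which gives (4).

Now put $P=Q_k$ and $G=F_{k+1}$. With $F=F_k$, (4) reads $\delta(Q_k,Q_{k+1})\le\beta\,\delta(Q_k,Q_{k+1})$, so $\delta(Q_k,Q_{k+1})=0$. With $F$ arbitrary, (4) then reads $\delta(Q_F,Q_{k+1})\le\beta\,\delta(Q_F,Q_k)$. ∎

### B. Safety Value Function

**Definition 2 (paths and scores).** A *$\pi$-path* from $z=(x_0,u_0,a_0)$ is a sequence $x_0,\ldots,x_N$ with $N\ge0$ and $x_{t+1}=f(x_t,u_t,a_t)$ for $t<N$. Here $u_t\in\operatorname{supp}\pi(x_t)$ and $a_t\in\mathcal A$ are arbitrary for $t\ge1$. Its *score* is the weighted average
$$
(1-\gamma_h)\sum_{t<N}\gamma_h^t\,h(x_t)+\gamma_h^N h(x_N).\tag{5}
$$
The *undiscounted safety value* $W^\pi(z)$ is the least value of $h$ on any $\pi$-path from $z$.

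The function $W^\pi$ is the safety value of [1, Definition 1], because an adversary with full support can produce every $\pi$-path.

It is a standing assumption in [1] that $\gamma_h$ is sufficiently close to one. We make this precise. Let $H=h(\mathcal X)\cup\{0\}$, and let $\varepsilon$ be the smallest distance between distinct elements of $H$, with $\varepsilon=1$ if $H=\{0\}$. The condition is
$$
\big(1-\gamma_h^{|\mathcal X|}\big)(\max h-\min h)<\varepsilon.\tag{6}
$$
Write $\lfloor s\rfloor$ for the largest element of $H$ not exceeding $s$.

**Proposition 2 (path formula).** *For every policy $\pi$, the value $Q_h^\pi(z)$ is the infimum of the scores of the $\pi$-paths from $z$. Under (6), $W^\pi=\lfloor Q_h^\pi\rfloor$, and in particular $Q_h^\pi(z)\ge0$ if and only if $W^\pi(z)\ge0$.*

*Proof.* The path with $N=0$ has score $h(x)$. Any other path has score $(1-\gamma_h)h(x)+\gamma_h s$, where $s$ is the score of its tail $x_1,\ldots,x_N$. These tails are exactly the $\pi$-paths from the triples $(x',u',a')$ with $u'\in\operatorname{supp}\pi(x')$. So the infimum is a fixed point of (1), and equals $Q_h^\pi$.

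Every score is at least $W^\pi(z)$. On a shortest path to a state where $h=W^\pi(z)$, the states $x_1,\ldots,x_N$ are distinct, so $N\le|\mathcal X|$. By (5) and (6), its score is less than $W^\pi(z)+\varepsilon$. Thus $W^\pi\le Q_h^\pi<W^\pi+\varepsilon$. Since $W^\pi(z)$ and $0$ belong to $H$, the remaining claims follow. ∎

### C. Problem Formulation

**Definition 3 (admissible controls and policies).** Let
$$
U^*(x)=\{u:\min_aQ_h^*(x,u,a)\ge0\},\qquad S^*=\{x:U^*(x)\ne\varnothing\}.
$$
The set $\Pi^*$ consists of the policies with $\operatorname{supp}\pi(x)\subseteq U^*(x)$ for every $x\in S^*$.

As in [1], we assume that $S^*$ is nonempty. Put $V^\pi=M^\pi Q^\pi$ and $V_h^\pi(x)=\max_u\min_aQ_h^\pi(x,u,a)$, and define $V_h^*$ from $Q_h^*$ in the same way. Given an initial distribution $d$, the problem is
$$
\max_{\pi\in\Pi^*}\ \mathbb E_{x\sim d}\big\{V^\pi(x)\,\mathbf 1_{S^*}(x)+V_h^\pi(x)\,\mathbf 1_{\mathcal X\setminus S^*}(x)\big\}.\tag{7}
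$$

The operator $T^\pi$ preserves the set of functions with values between $\min r/(1-\gamma)$ and $\max r/(1-\gamma)$. So all $Q^\pi$ and $V^\pi$ take values in this interval, whose length we denote by $C$.

### D. Dual Policy Iteration

**Algorithm 1 (dual policy iteration [1]).** Choose a task policy $\pi_0$, a deterministic safety policy $\rho$ and an integer $n\ge1$. In round $j=1,2,\ldots$, do the following.

1. Repeat $n$ times: compute $Q_h^\rho$, and replace each $\rho(x)$ by a maximizer of $u\mapsto\min_aQ_h^\rho(x,u,a)$.
2. Form $U(x)$ and $S$ as in Definition 3, with $Q_h^\rho$ in place of $Q_h^*$. In the first round, return to item 1 if $S$ is empty.
3. Compute $Q^{\pi_{j-1}}$. For $x\in S$, choose $\pi_j(\cdot\mid x)$ to maximize $[M^{\pi_j}Q^{\pi_{j-1}}](x)$ among distributions supported in $U(x)$. For $x\notin S$, let $\pi_j$ play $\rho(x)$.

Ties are broken arbitrarily.

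**Theorem 1 (convergence of both policies).**

1. *For every $\gamma_h\in(0,1)$, after finitely many safety updates we have $Q_h^\rho=Q_h^*=\max_\sigma Q_h^\sigma$ permanently. The maximum is over all policies.*
2. *Under (6), there is a round $m$ such that, for all $j\ge m$, the policy $\pi_j$ belongs to $\Pi^*$ and*
$$
V_h^{\pi_j}\ge V_h^\sigma\quad\text{on }\mathcal X\setminus S^*,\text{ for every policy }\sigma,\tag{8}
$$
$$
V^{\pi_j}\ge V^\sigma-C\gamma^{j-m}\quad\text{on }S^*,\text{ for every }\sigma\in\Pi^*.\tag{9}
$$
*Every limit point of $(\pi_j)$ solves (7) for every $d$. Hence $\pi_j$ converges to the set of solutions, and to the solution when it is unique.*

*Proof.* **Step 1: the safety policy.** Let $\rho_k$ be the successive safety policies, and put $Q_k=Q_h^{\rho_k}$. The update rule gives
$$
T_h^\sigma Q_k\le T_hQ_k=T_h^{\rho_{k+1}}Q_k\quad\text{for every policy }\sigma.
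$$
There are finitely many operators $T_h^\sigma$, since they depend only on supports. So $\max_\sigma\delta(Q_h^\sigma,Q_k)$ takes finitely many values, and it tends to zero by Proposition 1. For all large $k$ it therefore vanishes, that is, $Q_k=\max_\sigma Q_h^\sigma$. Then $Q_k=Q_{k+1}$ and $T_hQ_k=T_h^{\rho_{k+1}}Q_{k+1}=Q_k$, so $Q_k=Q_h^*$.

This proves the first claim. In particular, the first round terminates. From some round $m$ on, $\pi_j$ belongs to $\Pi^*$ and agrees outside $S^*$ with a deterministic policy $\rho$ satisfying $Q_h^\rho=Q_h^*$. In Steps 2 and 3, $\rho$ denotes any such policy.

**Step 2: invariance.** Let $z=(x,u,a)$ with $u\in U^*(x)$. By Proposition 2, $W^\rho(z)\ge0$, so $h\ge0$ on all $\rho$-paths from $z$. Thus $h(x)\ge0$, and the tails of these paths have nonnegative scores. The latter means $Q_h^\rho(x',\rho(x'),a')\ge0$ for every $a'$, so $x'\in S^*$. We conclude that $h\ge0$ on $S^*$ and that no policy in $\Pi^*$ can leave $S^*$.

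**Step 3: the task policy outside $S^*$.** Let $\pi\in\Pi^*$ agree with $\rho$ outside $S^*$. Take a $\pi$-path from any $z$ with negative score, and cut it at the last index $L$ with $h(x_L)<0$. This does not raise the score, since it moves weight from nonnegative values to $h(x_L)$.

By Step 2, none of $x_1,\ldots,x_L$ lies in $S^*$. The cut path is therefore a $\rho$-path, and its score is at least $Q_h^*(z)$. Hence $Q_h^\pi\ge\min\{Q_h^*,0\}$. Outside $S^*$ we have $V_h^*<0$, so there
$$
V_h^\pi\ge\min\{V_h^*,0\}=V_h^*\ge V_h^\sigma\quad\text{for every policy }\sigma.
$$
This proves (8).

**Step 4: the task policy inside $S^*$.** For $\sigma\in\Pi^*$ and $v:S^*\to\mathbb R$, define
$$
F^\sigma v=M^\sigma(r+\gamma\,v\circ f)\quad\text{on }S^*.
$$
By Step 2, this uses values of $v$ only on $S^*$, and it is a one-sided $\gamma$-contraction. Since $Q^\pi=r+\gamma V^\pi\circ f$, we have $F^\sigma V^\pi=M^\sigma Q^\pi$ on $S^*$. Thus the fixed point of $F^\sigma$ is the restriction of $V^\sigma$, and the task update says that $F^\sigma V^{\pi_j}\le F^{\pi_{j+1}}V^{\pi_j}$ for $j\ge m$. Proposition 1 gives (9), and shows that $V^{\pi_j}$ increases on $S^*$ to a limit $\bar V$.

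Finally, let $\bar\pi$ be a limit point of $(\pi_j)$. The set $\Pi^*$ is closed and there are finitely many $\rho$, so Step 3 applies to $\bar\pi$. Passing to the limit in $V^{\pi_j}=F^{\pi_j}V^{\pi_j}$ along a subsequence gives $\bar V=F^{\bar\pi}\bar V$. By (9), $V^{\bar\pi}=\bar V\ge V^\sigma$ on $S^*$ for every $\sigma\in\Pi^*$. So $\bar\pi$ maximizes the integrand of (7) at every state. The last assertion follows because the set of policies is compact. ∎

The following remarks check that Theorem 1 also holds when the problem is stated through trajectories.

**Remark 1 (undiscounted safety).** Rounding down is monotone, so Proposition 2 and Step 1 give $\max_\sigma W^\sigma=\lfloor Q_h^*\rfloor$. Hence $U^*$, $S^*$ and $\Pi^*$ are unchanged if they are defined by undiscounted values, and $S^*$ is exactly the maximal robust invariant set of [1]. Also $\max_u\min_aW^\pi=\lfloor V_h^\pi\rfloor$. So (8) and the optimality of limit points hold for the undiscounted objective as well.

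**Remark 2 (worst-case return).** Let $\mu$ be an adversary policy, depending on $x$ under (2a) and on $(x,u)$ under (2b). Conditioning on the first transition shows that the expected return $Q^{\pi,\mu}$ is the fixed point of the operator $G$ obtained from $T^\pi$ by replacing $\min_a$ with the average over $\mu$. Inequality (4) with $F=T^\pi$ and $P=Q^\pi$ gives $Q^\pi\le Q^{\pi,\mu}$. Equality holds when $\mu$ selects minimizers in $M^\pi Q^\pi$. Thus $Q^\pi=\min_\mu Q^{\pi,\mu}$.

**Remark 3 (constraints on visited states).** Suppose that a competitor $\sigma$ is required to be admissible only at the states of $S^*$ that it can reach from the support of $d$. Redefining it at the other states of $S^*$ puts it in $\Pi^*$ without changing $V^\sigma$ on that support. Since Step 3 allows all competitors, the limit points remain optimal.

## IV. Examples

These examples are not used in the proof. They show that the three conventions in our statement of the theorem are necessary.

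**Example 1 (one order of play).** Take one state, $h=1$, $\gamma=1/2$, two disturbances, and three controls with reward rows $(3,0)$, $(0,3)$ and $(1,1)$. Every $Q^\pi$ equals $r$ plus a constant, so improvement by (2a) always returns $(1/2,1/2,0)$. Under (2b) this policy has value $0$, while the third control has value $2$. The theorem therefore fails if the two conventions are mixed as printed in [1].

**Example 2 (a discount factor close to one).** Take states $s,b$ with $h(s)=1$ and $h(b)=-1$, no disturbance, and $\gamma=\gamma_h=1/2$. At $s$, control 1 stays and pays $1$, while control 2 moves to $b$ and pays $0$. The state $b$ is absorbing, and there the two controls pay $0$ and $3$. Both controls are admissible at $s$, since $Q_h^*(s,2)=0$, so the optimum of (7) from $s$ is $3$. The safety policy may keep control 1 at $b$ forever, and then $V^{\pi_j}(s)\le2$ for all $j\ge1$.

**Example 3 (convergence to a set).** If $r=0$ and $h=1$, all choices tie, and the algorithm may alternate between two optimal policies. With arbitrary tie-breaking, convergence must therefore be to the set of solutions.

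## V. Conclusion

We have proved the convergence theorem for dual policy iteration from a triangle inequality and a path formula. The inequality handles both policies, and the formula connects the safety values to the constraint. The safety value becomes exact after finitely many updates. Under the explicit condition (6), the task policy is then safe inside the maximal robust invariant set and optimal outside it, and its reward gap decays at rate $\gamma$.
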